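# On recovering a frailty copula from its bivariate diagonal to within $10^{-6}$: Application to estimation under tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distinct Archimedean copulas can share a diagonal section, and the classical condition that excludes this also excludes upper tail dependence. We compute the exact worst-case ambiguity of the generator, for strict generators of any order of monotonicity. For completely monotone generators (frailty copulas) it is tiny. With no assumption on the tails, an explicit series in the iterates of the bivariate diagonal gives the copula, in every dimension, with error below $8.1\times10^{-7}$. Its worst-case error on the logarithm of the inverse generator, about $2.18\times10^{-6}$, is within $10^{-10}$ of the best possible. Under regular variation of positive index, the ambiguity among frailty copulas disappears when the frailty has an atom or a gap in its support. The series also yields an explicit rank-based estimator. For frailty copulas whose tails stay away from comonotonicity, this estimator is $\sqrt n$-asymptotically Gaussian around the series on compact intervals. Under the same regular variation condition, it recovers $1-C$ uniformly with asymptotic relative error below $2.2\times10^{-6}$.

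**Keywords:** Archimedean copulas, self-nested diagonal, identifiability, non-parametric estimation, tail dependence.

## 1 Introduction

### 1.1 Basic notions and preliminaries

A strict generator is a decreasing homeomorphism $\phi$ from $[0,\infty)$ onto $(0,1]$. For $2\le m\le\infty$, let $\Phi_m$ be the set of strict generators for which

$$C(u_1,\dots,u_p)=\phi\big(\phi^{-1}(u_1)+\dots+\phi^{-1}(u_p)\big)$$

is a copula in every finite dimension $p\le m$. These are the $m$-monotone strict generators, and they have the form

$$\phi(t)=\mathbb E\,\kappa(tV),\qquad \kappa(t)=\begin{cases}(1-t)_+^{m-1},&m<\infty,\\ e^{-t},&m=\infty,\end{cases}\tag{1}$$

for a random variable $V>0$ (McNeil and Nešlehová (2009)). When $m=\infty$, $V$ is called the frailty and $C$ a *frailty copula*. This class contains the Clayton, Frank, Gumbel, Joe and Ali-Mikhail-Haq families with positive dependence.

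Fix an integer $d$ with $2\le d\le m$ and put $h=\ln d$. The diagonal section is $\delta(u)=\phi(d\,\phi^{-1}(u))$. Its iterates

$$\delta_k(u)=\phi\big(d^k\phi^{-1}(u)\big),\qquad k\in\mathbb Z,$$

are the *discrete self-nested diagonals* of Di Bernardino and Rullière (2013). The choice $d=2$ is available in any dimension, through a bivariate margin.

We write $\ell=\ln\phi^{-1}$ and $\operatorname{osc}f=\sup f-\inf f$. Two generators give the same copula exactly when $\ell_1-\ell_2$ is constant. Thus $\operatorname{osc}(\ell_1-\ell_2)$ measures the distance between their equivalence classes.

### 1.2 Some problematic points

Di Bernardino and Rullière (2013) proposed to estimate $\phi$ explicitly from the self-nested diagonals. Their work leaves three difficulties open.

i) *The identification problem.* The diagonal determines the copula under Frank's condition $\delta'(1^-)=d$ (Erdely et al. (2014); see also Wysocki (2012)). This condition excludes upper tail dependence. Without it there are counterexamples (Alsina et al. (2006), Section 3.8; Segers (2011)). The same obstruction occurs for sections along other curves (Bauza-Llompart et al. (2026)) and in dependent censoring (Tedesco (2026)). To our knowledge, the size of the ambiguity has not been determined.

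ii) *The reconstruction problem.* One orbit of $\delta$ gives $\phi$ on a geometric grid. Di Bernardino and Rullière fill the gaps with an interpolation function chosen by the user. Their error bounds off the grid require a "perfect" choice, which depends on the unknown copula. If only regularly varying generators are allowed, uniqueness can be restored (see Abbring and Ridder (2015) for duration models). The reconstruction then uses a limit at $u=1$, where data are scarce.

iii) *The tail problem.* The Kendall distribution determines the copula (Genest and Rivest (1993), Genest et al. (2011), Dietrich (2026)). However, the estimator of Genest et al. (2011) loses upper tail dependence (Embrechts and Hofert (2011)). Di Bernardino and Rullière observe a similar defect in their own estimator.

Our answer to these problems rests on the formula

$$\log_d\frac{\phi^{-1}(u)}{\phi^{-1}(u_0)}\ \approx\ \sum_{k\in\mathbb Z}\big[\delta_k(u_0)-\delta_k(u)\big].\tag{2}$$

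We bound its error by a constant depending only on $m$ and $d$ (Theorem 2.1). We also find the exact supremum of $\operatorname{osc}(\ell_1-\ell_2)$ over pairs in $\Phi_m$ with a common diagonal (Theorem 3.1). For $d=2$, it equals $\ln(9/8)$ in $\Phi_2$ and $4.361\ldots\times10^{-6}$ in $\Phi_\infty$. For frailty copulas, Frank's condition can therefore be dropped at a cost of a few parts in a million. Under the tail conditions of Section 4, formula (2) gives a $\sqrt n$-rate estimator, up to this cost, which retains upper tail dependence.

Several ingredients are classical. Formula (2) is a discrete Frullani integral, and series of iterates are a standard way to solve Abel's equation (Kuczma (1968)). The small constants are Fourier coefficients that also explain why exponential variables nearly follow Benford's law (Engel and Leuenberger (2003)). A similar mechanism underlies near-constancy in branching processes (Biggins and Bingham (1991)), where sums like (3) below appear (Alsmeyer and Rösler (2006)). Our extremal examples are modelled on Lévy's semistable laws, which Brigo and Chourdakis (2012) considered as frailties for another purpose.

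### 1.3 Organization of the paper

Section 2 proves the inversion formula. Section 3 computes the size of the ambiguity and gives cases where it vanishes. Section 4 treats estimation, confidence bands and the upper tail. The numerical constants are established in the Annex.

## 2 A new expression of the generator using self-nested diagonals

### 2.1 Definition and properties

Let $\mathcal D$ be the set of increasing homeomorphisms $f$ of $[0,1]$ with $f(u)<u$ on $(0,1)$. Write $f_k$ for the $k$-th iterate of $f$, and fix $u_0\in(0,1)$.

**Definition 2.1** (Diagonal series). For $f\in\mathcal D$ and $u\in(0,1)$, let

$$A_f(u)=h\sum_{k\in\mathbb Z}\big[f_k(u_0)-f_k(u)\big].$$

**Lemma 2.1** (Abel's equation). *The function $A_f$ is a decreasing homeomorphism from $(0,1)$ onto $\mathbb R$, and $A_f\circ f=A_f+h$.*

**Proof:** Every orbit in $(0,1)$ tends to $0$ as $k\to\infty$ and to $1$ as $k\to-\infty$. On $[f_j(u_0),f_{-j}(u_0)]$, the $k$-th term is bounded in absolute value by $f_{k-j}(u_0)-f_{k+j}(u_0)$. These bounds sum to $2j$, so the series converges locally uniformly. Each term is continuous and strictly decreasing. Telescoping gives $A_f\circ f=A_f+h$, and hence surjectivity. □

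We can therefore define

$$C_f(u_1,\dots,u_p)=A_f^{-1}\Big(\ln\sum_{i=1}^p e^{A_f(u_i)}\Big),$$

extended to $[0,1]^p$ by continuity. In dimension $d$ its diagonal is $f$. It need not be a copula. For $f=\delta$ we write $A=A_\delta$ and $C^*=C_\delta$.

The same construction applied to the kernel in (1) gives

$$Q(x)=h\sum_{k\in\mathbb Z}\big[\kappa(d^k)-\kappa(d^ke^x)\big].\tag{3}$$

By the argument of Lemma 2.1, $Q$ is an increasing homeomorphism of $\mathbb R$ with $Q(x+h)=Q(x)+h$. Thus $P(x)=Q(x)-x$ is $h$-periodic, and we put

$$\varepsilon_{m,d}=\operatorname{osc}P.$$

The Annex shows that

$$\varepsilon_{\infty,2}=2.1808\ldots\times10^{-6},\qquad\text{and}\qquad \sup|P'|<10^{-5}\ \text{ when }(m,d)=(\infty,2).\tag{4}$$

### 2.2 The inversion formula

**Theorem 2.1** (Generator and copula from the diagonal). *For every $\phi\in\Phi_m$,*

$$\operatorname{osc}(A-\ell)\le\varepsilon_{m,d}.$$

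*For every finite $p\le m$ and every $\mathbf u\in[0,1]^p$ other than $\mathbf 1=(1,\dots,1)$,*

$$\left|\ln\frac{1-C^*(\mathbf u)}{1-C(\mathbf u)}\right|\le\varepsilon_{m,d}.$$

*If $m=\infty$, then also $|C^*-C|\le\varepsilon_{\infty,d}/e$ in every dimension. For $d=2$ this is less than $8.1\times10^{-7}$.*

**Proof:** Insert (1) into the series for $A(u)-A(v)$. All terms have the same sign, so Tonelli's theorem gives

$$A(u)-A(v)=\mathbb E\big[Q(\ell(u)+\ln V)-Q(\ell(v)+\ln V)\big].\tag{5}$$

Hence $\Delta=A-\ell$ satisfies

$$\Delta(u)=\mathbb E\,P(\ell(u)+\ln V)+\text{constant},\tag{6}$$

which proves the first claim.

Coordinates equal to $1$ can be deleted, and the case of a zero coordinate is trivial. So let $\mathbf u\in(0,1)^p$, $w=C(\mathbf u)$ and $w^*=C^*(\mathbf u)$. The weights $\pi_i=e^{\ell(u_i)-\ell(w)}$ sum to one, and the definition of $C^*$ reads

$$e^{\ell(w^*)-\ell(w)}=\sum_{i=1}^p\pi_i\,e^{\Delta(u_i)-\Delta(w^*)}.\tag{7}$$

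Thus $|\ell(w^*)-\ell(w)|\le\varepsilon_{m,d}$. Since $1-\phi$ is increasing, concave and zero at the origin,

$$\Big|\ln\frac{1-u}{1-v}\Big|\le|\ell(u)-\ell(v)|,\qquad u,v\in(0,1).\tag{8}$$

This gives the second claim. If $m=\infty$, the derivative of $x\mapsto\phi(e^x)$ has absolute value $\mathbb E[e^xV\exp(-e^xV)]\le1/e$, which gives the third. □

**Corollary 2.1** (Transformations and the $\lambda$ function). *Let $d=2$ and $\phi\in\Phi_\infty$, normalized by $\phi(1)=u_0$.*

*(a) Let $\phi_0$ be a strict generator, and let $T=\phi\circ\phi_0^{-1}$ be the transformation that carries it to $\phi$. Then $T^*=A^{-1}\circ\ln\phi_0^{-1}$ satisfies $|T^*-T|<8.1\times10^{-7}$.*

*(b) The function $\lambda=1/\ell'$ of Genest and Rivest (1993) satisfies $|\lambda A'-1|<10^{-5}$ on $(0,1)$.*

**Proof:** We have $\Delta(u_0)=0$, so $|\ell\circ T^*-\ell\circ T|=|\Delta\circ T^*|\le\varepsilon_{\infty,2}$. The derivative bound $1/e$ gives (a). For (b), differentiate (6) and use (4). □

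**Remark 1** (Benford's law). For $m=\infty$, the non-constant Fourier coefficients of $P$ are all non-zero (see the Annex). By (6), formula (2) is then exact if and only if $\log_dV$ is uniform modulo one.

## 3 Generators with the same diagonal

### 3.1 Size of the ambiguity

Define

$$D_{m,d}=\max_{a,b,s\in\mathbb R}\Big\{\big[Q^{-1}(a+s)-Q^{-1}(a)\big]-\big[Q^{-1}(b+s)-Q^{-1}(b)\big]\Big\}.$$

The maximum exists by periodicity. The function $Q^{-1}(a)-a$ has oscillation $\varepsilon_{m,d}$, so $D_{m,d}\le2\varepsilon_{m,d}$.

**Lemma 3.1** (Semistable generators). *For $0<\alpha<1$, let*

$$B_\alpha(t)=\sum_{k\in\mathbb Z}d^{-k\alpha}\big(1-\kappa(d^kt)\big).$$

*For every $c>0$, the function $e^{-cB_\alpha}$ belongs to $\Phi_m$ and has diagonal $u\mapsto u^{d^\alpha}$.*

**Proof:** The series converges locally uniformly on $[0,\infty)$, because $1-\kappa(t)=O(\min(t,1))$. Its sum is strictly increasing and satisfies $B_\alpha(dt)=d^\alpha B_\alpha(t)$. So $e^{-cB_\alpha}$ is a strict generator with the stated diagonal.

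The $m$-monotone functions form a convex cone closed under products and pointwise limits (Williamson (1956)). For $b>0$ this cone contains $e^{-b(1-\kappa)}=e^{-b}\sum_jb^j\kappa^j/j!$. The function $e^{-cB_\alpha}$ is an infinite product of rescaled functions of this type. □

**Theorem 3.1** (Exact size of the ambiguity). *For every integer $d$ and every $m$ with $2\le d\le m\le\infty$,*

$$\sup\big\{\operatorname{osc}(\ell_1-\ell_2):\ \phi_1,\phi_2\in\Phi_m\text{ have the same diagonal}\big\}=D_{m,d}.$$

**Proof:** *Upper bound.* Fix $u,v$ and put $s=A(u)-A(v)$, which depends only on the diagonal. The function

$$z\mapsto Q(\ell_1(u)+z)-Q(\ell_1(v)+z)$$

is continuous and periodic. By (5), $s$ is an average of its values, so it equals $s$ at some $z$. With $a=Q(\ell_1(v)+z)$, this gives

$$\ell_1(u)-\ell_1(v)=Q^{-1}(a+s)-Q^{-1}(a).$$

The same holds for $\ell_2$, with the same $s$ and some $b$ in place of $a$. Subtracting gives the bound.

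*Lower bound.* Put $q_\alpha(x)=\alpha^{-1}\ln\big(B_\alpha(e^x)/B_\alpha(1)\big)$. As $\alpha\downarrow0$, dominated convergence gives

$$B_\alpha(e^x)-B_\alpha(1)\to Q(x)/h.$$

At $x=h$ this says $(d^\alpha-1)B_\alpha(1)\to1$, so $\alpha hB_\alpha(1)\to1$. Therefore $q_\alpha\to Q$ pointwise. All these functions are increasing homeomorphisms, so $q_\alpha^{-1}\to Q^{-1}$ pointwise as well.

By Lemma 3.1, the generators defined by

$$\phi_a(e^x)=\exp\big(-e^{\alpha(q_\alpha(x)-a)}\big),\qquad a\in\mathbb R,\tag{9}$$

belong to $\Phi_m$ and share a diagonal. At $u=\exp(-e^{\alpha s})$ and $v=e^{-1}$,

$$\ell_a(u)-\ell_a(v)=q_\alpha^{-1}(a+s)-q_\alpha^{-1}(a).$$

Take $a,b,s$ attaining $D_{m,d}$, compare $\phi_a$ with $\phi_b$, and let $\alpha\downarrow0$. □

**Corollary 3.1** (The bivariate diagonal). *Let $d=2$.*

*(a) If $\phi_1,\phi_2\in\Phi_2$ share a diagonal, then*

$$\sup\frac{\phi_1^{-1}}{\phi_2^{-1}}\le\frac98\,\inf\frac{\phi_1^{-1}}{\phi_2^{-1}}$$

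*on $(0,1)$, and $9/8$ is optimal.*

*(b) Any rule that approximates $\ell$ from $\delta$ alone has worst-case error over $\Phi_\infty$ at least $\varepsilon_{\infty,2}-10^{-10}$, measured by $\operatorname{osc}$.*

*(c) The supremum of $\|C_1-C_2\|_\infty$ over frailty copulas sharing a diagonal lies between $1.4\times10^{-7}$ and $1.61\times10^{-6}$.*

**Proof:** The Annex gives $D_{2,2}=\ln(9/8)$ and $D_{\infty,2}\ge2\varepsilon_{\infty,2}-10^{-10}$. This proves (a). It also proves (b), since by the triangle inequality any rule has worst-case error at least $D_{\infty,2}/2$. The upper bound in (c) follows from Theorem 2.1. The lower bound comes from (9) with $\alpha=1/2$, as computed in the Annex. □

### 3.2 Exact identification under tail dependence

Consider the following condition.

**(RV)** For some $\alpha\in(0,1]$, $\ \dfrac{1-\phi(st)}{1-\phi(s)}\to t^\alpha$ as $s\downarrow0$, for all $t>0$.

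Under (RV), the upper tail dependence coefficient is $2-2^\alpha$. In the next result, (RV) is imposed on $\phi$ only, and the competitor $\psi$ is an arbitrary frailty generator.

**Theorem 3.2** (Atoms and gaps). *Let $\phi\in\Phi_\infty$ satisfy (RV). Suppose that $V$ has an atom, or that its support is not all of $[0,\infty)$. Then every $\psi\in\Phi_\infty$ with the same diagonal generates the same copula.*

**Proof:** The function $g=\phi^{-1}\circ\psi$ satisfies $g(dt)=d\,g(t)$. By (RV),

$$g(t)^\alpha=\lim_{k\to\infty}\frac{1-\psi(d^{-k}t)}{1-\phi(d^{-k})}.$$

A pointwise limit of Bernstein functions is a Bernstein function. A non-zero Bernstein function extends to a holomorphic self-map of $\mathbb H=\{\operatorname{Re}t>0\}$ (Schilling et al. (2012), Chapter 3). So $\ln g$ extends holomorphically to $\mathbb H$, and its imaginary part $\vartheta$ satisfies $|\vartheta|<\pi/(2\alpha)$.

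Let $\Omega$ be the component of $\{|\vartheta|<\pi/2\}$ containing $(0,\infty)$. By the identity theorem,

$$\psi(d^kt)=\phi(d^kg(t)),\qquad t\in\Omega,\ k\in\mathbb Z.$$

If $\Omega=\mathbb H$, then $g$ maps $\mathbb H$ into itself. By the Julia–Carathéodory theorem, $g(t)/t$ has a limit as $t\to+\infty$. This ratio is invariant under $t\mapsto dt$, so it is constant, and the two copulas coincide.

Suppose now that $\Omega\ne\mathbb H$. Then $\alpha<1$, so $V$ is unbounded. We show that $V$ has no atom and no gap.

*Continuation across the imaginary axis.* On the non-empty set $\partial\Omega\cap\mathbb H$ we have $|\vartheta|=\pi/2$. By the maximum principle this set has no isolated point, so it contains a point $t_1$ with $g'(t_1)\ne0$. Take a small disc $N$ centred at the imaginary number $g(t_1)$, and let $\chi:N\to\mathbb H$ be the local inverse of $g$ at $t_1$.

The part of $\chi(N)$ where $|\vartheta|<\pi/2$ is $\chi(N\cap\mathbb H)$. This set is connected and meets $\Omega$, so it lies in $\Omega$. Hence

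$$\phi(d^ks)=\psi(d^k\chi(s)),\qquad s\in N\cap\overline{\mathbb H}.\tag{10}$$

The right side extends the left side holomorphically to $\mathbb H\cup N$, with modulus at most one. It tends to zero pointwise on $N$ as $k\to\infty$.

*No atom.* Take a real interval $I$ of positive length with $iI\subset N$. For $v>0$, Fubini's theorem and dominated convergence give

$$\mathbb P(V=v)=\lim_{k\to\infty}\frac1{|I|}\int_Ie^{id^k\sigma v}\,\phi(id^k\sigma)\,\mathrm d\sigma.$$

This limit is zero by (10).

*No gap.* If the support is not $[0,\infty)$, there are $0\le a<b$ with $\mathbb P(a<V<b)=0$ and $b$ in the support. Using the extension (10), define on $\mathbb H\cup N$

$$F_k(s)=e^{d^kbs}\Big(\phi(d^ks)-\mathbb E\big[e^{-d^ksV};V\le a\big]\Big).$$

For $\operatorname{Re}s\ge0$ this equals $\mathbb E[e^{-d^ks(V-b)};V\ge b]$, so $|F_k(s)|\le1$. For $s\in N$ with $\operatorname{Re}s<0$,

$$|F_k(s)|\le2e^{-d^k(b-a)|\operatorname{Re}s|}.$$

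Thus $|F_k|\le2$ on $\mathbb H\cup N$, and $F_k$ is exponentially small in $d^k$ on a fixed closed disc. The two-constants theorem gives $c>0$ such that $F_k(1)\le2e^{-cd^k}$ for all $k\ge0$. But

$$F_k(1)\ge e^{-cd^k/2}\,\mathbb P(b\le V\le b+c/2),$$

and this probability is positive. This is a contradiction for large $k$. □

**Remark 2** (Joe and Gumbel copulas). A Joe copula satisfies (RV) and has an integer-valued frailty. Its diagonal therefore determines it among all frailty copulas, although Frank's condition fails for $\theta>1$.

In contrast, a generator $\phi_0(t^\alpha)$ with $\phi_0\in\Phi_\infty$ and $0<\alpha<1$ is never determined in this way. The generator $\phi_0\circ B_\alpha\in\Phi_\infty$ has the same diagonal, and $B_\alpha$ is not a multiple of $t^\alpha$ because its Lévy measure is atomic. This covers the Gumbel copulas with $\theta>1$.

## 4 Non-parametric estimation

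In this section $\phi\in\Phi_\infty$, $\varepsilon=\varepsilon_{\infty,d}$ and $\bar u=\min(u,1-u)$.

**Assumption 4.1** (Tails away from comonotonicity). There is $c>0$ such that $u-\delta(u)\ge c\,\bar u$ on $[0,1]$.

This holds whenever both tail dependence coefficients exist and are less than one. In particular it holds for the five families named in Section 1.1.

### 4.1 Estimators of the diagonal and the generator

We observe $n$ i.i.d. $d$-dimensional vectors with copula $C$ and unknown continuous margins. Let $R_{j,i}$ be the rank of observation $j$ in coordinate $i$, and let

$$\delta^{\mathrm{emp}}(u)=\frac1n\sum_{j=1}^n\mathbf 1\Big\{\max_{i\le d}R_{j,i}\le nu\Big\}.$$

**Definition 4.1** (Estimators). For $n\ge4$, put $\tau=\lceil n^{1/3}\rceil/n$. Let $\widehat\delta$ be the piecewise linear function that interpolates

$$(1-1/n)\,\delta^{\mathrm{emp}}(u)+u^d/n$$

at $0$, at $1$, and at the multiples of $1/n$ in $[\tau,1-\tau]$. Set

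$$\widehat A=A_{\widehat\delta},\qquad\widehat\phi(t)=\widehat A^{-1}(\ln t),\qquad\widehat C=C_{\widehat\delta}.$$

The term $u^d/n$ ensures that $\widehat\delta\in\mathcal D$. Both $\widehat\delta$ and $\delta$ are $d$-Lipschitz.

**Lemma 4.1** (Estimation error on the diagonal). *The process $\sqrt n(\widehat\delta-\delta)$ converges weakly in $C[0,1]$ to a centred Gaussian process $\mathbb D$. There are random variables $Z_n=O_{\mathbb P}(1)$ such that*

$$\sqrt n\,|\widehat\delta(u)-\delta(u)|\le\begin{cases}Z_n\,\bar u^{1/3}&\text{if }\bar u\ge\tau,\\ Z_n\,\bar u^{1/4}&\text{for all }u.\end{cases}\tag{11}$$

*Under Assumption 4.1, with probability tending to one,*

$$u-\widehat\delta(u)\ge c\,\bar u/2\quad\text{on }[0,1].\tag{12}$$

**Proof:** The empirical copula process has a continuous centred Gaussian limit if each $\partial_iC$ is continuous on $\{0<u_i<1\}$ (Segers (2012), Proposition 3.1). This condition holds because $\partial_iC=\phi'\big(\sum_j\phi^{-1}(u_j)\big)/\phi'(\phi^{-1}(u_i))$. Since $\|\widehat\delta-\delta^{\mathrm{emp}}\|_\infty=O(\tau)=o(n^{-1/2})$, the first claim follows.

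Let $U_{j,i}$ be the observations transformed to uniform margins, and let $G_{n,i}$ be their marginal empirical distribution functions. Let $M_n$ be the empirical distribution function of the maxima $\max_iU_{j,i}$, whose distribution function is $\delta$. When $nu$ is an integer, the sets $\{j:R_{j,i}\le nu\}$ and $\{j:U_{j,i}\le u\}$ are nested, with $nu$ and $nG_{n,i}(u)$ elements. Therefore

$$|\delta^{\mathrm{emp}}(u)-\delta(u)|\le|M_n(u)-\delta(u)|+\sum_{i=1}^d|G_{n,i}(u)-u|.$$

For a uniform empirical distribution function $G_n$, the Chibisov–O'Reilly theorem gives $\sup_u\sqrt n\,|G_n(u)-u|/\bar u^{1/3}=O_{\mathbb P}(1)$ (Shorack and Wellner (1986), Chapter 11). Also $\overline{\delta(u)}\le d\bar u$, and passing to $\widehat\delta$ adds an error $O(1/n)$ on $[\tau,1-\tau]$. This proves the first line of (11).

For $\bar u<\tau$ we have $|\widehat\delta(u)-\delta(u)|\le d\bar u\le d\tau^{3/4}\bar u^{1/4}$, and $\tau^{3/4}=O(n^{-1/2})$. This proves the second line.

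Finally, $n^{-1/2}\tau^{-2/3}\to0$, so (11) gives (12) for $\bar u\ge\tau$. It extends to the two end intervals by linearity. □

### 4.2 Convergence and confidence bands

Suppose that $f\in\mathcal D$ satisfies $u-f(u)\ge c\bar u/2$, and let $0<\eta<1/2$. Then $f(v)\le(1-c\eta/2)v$ for $v\le1-\eta$, and $1-f(v)\ge(1+c\eta/2)(1-v)$ for $v\ge\eta$. With $\theta=(1+c\eta/2)^{-1}$, it follows that

$$f_j(u)\le\theta^j,\qquad 1-f_{-j}(u)\le\theta^j,\qquad u\in[\eta,1-\eta],\ j\ge0.\tag{13}$$

Under Assumption 4.1 we may therefore define

$$\Lambda_+(v)=\sum_{i\ge0}\delta_i(v),\qquad\Lambda_-(v)=\sum_{i\ge1}\big(1-\delta_{-i}(v)\big).$$

Write $\Lambda_j=\Lambda_+$ for $j\ge0$ and $\Lambda_j=\Lambda_-$ for $j<0$.

**Lemma 4.2** (Derivative bounds). *Under Assumption 4.1, the functions $\Lambda_\pm$ are $C^1$ on $(0,1)$, and there is a constant $K$ such that*

$$|\ell'(v)|\le\frac K{\bar v},\qquad|\Lambda_+'(v)|\le\frac{Kv}{\bar v},\qquad|\Lambda_-'(v)|\le\frac{K(1-v)}{\bar v}.$$

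**Proof:** Let $\rho(y)=-e^y\phi'(e^y)$ and $x=\ell(v)$. Then $|\ell'(v)|=1/\rho(x)$ and $\delta_i'(v)=\rho(x+ih)/\rho(x)$. Since $e^{-y}\rho(y)$ is non-increasing,

$$\frac1{d-1}\int_y^{y+h}\rho\ \le\ \rho(y)\ \le\ \frac d{d-1}\int_{y-h}^y\rho.$$

The left inequality gives $(d-1)\rho(x)\ge v-\delta(v)\ge c\bar v$. The right inequality shows that $\sum_i\rho(x+ih)$ converges locally uniformly, with

$$\sum_{i\ge1}\rho(x+ih)\le\frac{dv}{d-1},\qquad\sum_{i\le0}\rho(x+ih)\le\frac{d(1-v)}{d-1}.$$

Termwise differentiation gives the result. □

**Theorem 4.1** (Asymptotic normality). *Let $\phi\in\Phi_\infty$ satisfy Assumption 4.1, and let $J\subset(0,1)$ be a compact interval. Then $\sqrt n(\widehat A-A)$ converges weakly in $C(J)$ to the centred Gaussian process $\mathbb G(u)=h\,(\mathbb W(u_0)-\mathbb W(u))$, where*

$$\mathbb W(u)=\sum_{j\in\mathbb Z}\Lambda_j'(\delta_{j+1}(u))\,\mathbb D(\delta_j(u)).$$

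*Moreover, for each fixed $p$, $\ \sup_{J^p}|\widehat C-C|\le\varepsilon/e+O_{\mathbb P}(n^{-1/2})$.*

**Proof:** We may take $J=[\eta,1-\eta]\ni u_0$ and work on the event (12). Put $v_j=\widehat\delta_j(u)$ and $W_n(u)=\sum_j(v_j-\delta_j(u))$. This series converges by (13), and

$$\widehat A(u)-A(u)=h\,\big(W_n(u_0)-W_n(u)\big).$$

We claim the exact identity

$$W_n(u)=\sum_{j\in\mathbb Z}\big[\Lambda_j(\widehat\delta(v_j))-\Lambda_j(\delta(v_j))\big].\tag{14}$$

For $j\ge0$ the summand is $\Lambda_+(v_{j+1})-\Lambda_+(v_j)+v_j$. Since $\Lambda_+(0^+)=0$, these terms sum to $\sum_{j\ge0}v_j-\Lambda_+(u)$. For $j<0$ the summand is $\Lambda_-(v_{j+1})-\Lambda_-(v_j)-(1-v_j)$. Since $\Lambda_-(1^-)=0$, these terms sum to $\Lambda_-(u)-\sum_{j<0}(1-v_j)$. Adding the two sums proves (14).

By the mean value theorem, the $j$-th summand equals $\Lambda_j'(\xi_j)\,(\widehat\delta-\delta)(v_j)$, with $\xi_j$ between $\delta(v_j)$ and $v_{j+1}$. For $j\ge0$ we have $\xi_j\le1-\eta$, and for $j<0$ we have $\xi_j\ge\delta(\eta)$. Lemma 4.2 thus bounds all the $|\Lambda_j'(\xi_j)|$ by one constant $K'$. By (11) and (13), $\sqrt n$ times the $j$-th summand is at most $K'Z_n\theta^{|j|/4}$ in absolute value, uniformly on $J$.

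For fixed $j$, $\widehat\delta_j\to\delta_j$ uniformly in probability. By Lemma 4.1, any finite sum of terms of $\sqrt n\,W_n$ converges weakly to the corresponding sum in $\mathbb W$. The portmanteau theorem and (11) give $\sup_u|\mathbb D(u)|/\bar u^{1/4}<\infty$ almost surely, so the series $\mathbb W$ converges uniformly on $J$. The geometric bound controls the remainders uniformly in $n$. Hence $\sqrt n\,W_n$ converges weakly to $\mathbb W$.

For the last claim, note that $\widehat\delta_p(\eta)\le\widehat C\le1-\eta$ on $J^p$. Apply (7) with $\widehat A-\ell$ in place of $\Delta$, and use the first claim on a larger interval. □

**Remark 3** (Confidence bands). Normalize $\phi(1)=u_0$ and let $q>0$. Theorems 2.1 and 4.1 give

$$\liminf_{n\to\infty}\ \mathbb P\Big(\big|\widehat A(u)-\ln\phi^{-1}(u)\big|\le\varepsilon+\frac q{\sqrt n}\ \text{ for all }u\in J\Big)\ \ge\ \mathbb P\Big(\sup_J|\mathbb G|<q\Big).$$

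This requires neither Frank's condition nor a perfect interpolation function.

### 4.3 Upper tail dependence

The upper tail is governed by the relative behaviour of $1-C$ near $\mathbf 1$. For a fixed dimension $p$, we therefore use

$$\operatorname{dist}(C_1,C_2)=\sup_{\mathbf u\in[0,1]^p\setminus\{\mathbf 1\}}\left|\ln\frac{1-C_1(\mathbf u)}{1-C_2(\mathbf u)}\right|.$$

The supremum includes points arbitrarily far beyond the range of the data.

**Theorem 4.2** (Recovery of the upper tail). *If $\phi\in\Phi_\infty$ satisfies Assumption 4.1 and (RV), then for each fixed $p$,*

$$\operatorname{dist}(\widehat C,C)\le\varepsilon+o_{\mathbb P}(1).$$

*For $d=2$, the upper tail dependence coefficient $2-\widehat\delta'(1^-)$ of $\widehat C$ converges in probability to that of $C$.*

**Proof:** Put $\widehat\Delta=\widehat A-\ell$, fix $\eta\in(0,1/2)$, and work on the event (12). Below, $\zeta_n$ denotes non-negative $o_{\mathbb P}(1)$ quantities that do not depend on the points considered.

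*Step 1: up to the threshold.* Let $1-1/(2d)\le v\le1-\tau$. Then $\delta(v)$ and $\widehat\delta(v)$ lie in $[1/2,v]$. Lemmas 2.1, 4.1 and 4.2 give

$$|\widehat\Delta(\widehat\delta(v))-\widehat\Delta(v)|=|\ell(\delta(v))-\ell(\widehat\delta(v))|\le KZ_nn^{-1/2}(1-v)^{-2/3}.$$

Follow the $\widehat\delta$-orbit of $v$ until it enters $[1/2,1-1/(2d))$. At each step the distance to $1$ grows by a factor of at least $1+c/2$. The total change in $\widehat\Delta$ is therefore $O_{\mathbb P}(n^{-1/2}\tau^{-2/3})=o_{\mathbb P}(1)$, uniformly in $v$. Together with Theorems 2.1 and 4.1, this yields

$$\operatorname{osc}_{[\eta,1-\tau]}\widehat\Delta\le\varepsilon+\zeta_n.\tag{15}$$

*Step 2: beyond the threshold.* Let $\mu\in(1,d]$ be the slope of $\widehat\delta$ on $[1-\tau,1]$. By (11) and (RV), $\mu\to d^\alpha$ in probability. This proves the second claim of the theorem.

Put $\widehat\alpha=(\ln\mu)/h$ and write $\widehat\Delta(1-s)=\Pi(s)-L(s)$, where

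$$\Pi(s)=\widehat A(1-s)-\frac{\ln s}{\widehat\alpha},\qquad L(s)=\ell(1-s)-\frac{\ln s}{\widehat\alpha}.$$

By Lemma 2.1, $\Pi(\mu s)=\Pi(s)$ for $s\le\tau$. The function $s\mapsto\phi^{-1}(1-s)$ is regularly varying at zero with index $1/\alpha$. Potter's bounds (Bingham et al. (1987), Theorem 1.5.6) and $\widehat\alpha\to\alpha$ give

$$|L(s)-L(s')|\le\zeta_n\big(1+|\ln(s/s')|\big),\qquad s,s'\le d\tau.\tag{16}$$

The oscillation of $\Pi$ on $(0,\mu\tau]$ equals its oscillation on $[\tau,\mu\tau]$. By (15) and (16), this is at most $\varepsilon+\zeta_n$. We deduce that

$$|\widehat\Delta(1-s)-\widehat\Delta(1-s')|\le\varepsilon+\zeta_n\big(1+|\ln(s/s')|\big),\qquad 0<s,s'\le1-\eta.\tag{17}$$

Indeed, if $s,s'\ge\tau$, this follows from (15). If $s,s'<\tau$, it follows from (16) and the bound on $\operatorname{osc}\Pi$. If $s<\tau\le s'$, replace $s$ by the point $\mu^js\in[\tau,\mu\tau)$. This leaves $\Pi$ unchanged and changes $L$ by at most $\zeta_n(1+h+\ln(s'/s))$. Then apply (15).

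*Step 3: from the generator to the copula.* Fix $\eta_0\in(0,1/2)$. If $\min_iu_i\le\eta_0$, then $C(\mathbf u)$ and $\widehat C(\mathbf u)$ are both at most $\eta_0$. The logarithm in the definition of $\operatorname{dist}$ is then at most $-\ln(1-\eta_0)$ in absolute value.

Otherwise $\widehat w=\widehat C(\mathbf u)\ge\widehat\delta_p(\eta_0)$. With probability tending to one, this exceeds $\eta=\delta_p(\eta_0)/2$, and we use (17) with this $\eta$. Delete the coordinates equal to $1$ and put $r=\ell(\widehat w)-\ell(C(\mathbf u))$. As in (7),

$$e^r=\sum_i\pi_i\,e^{\widehat\Delta(u_i)-\widehat\Delta(\widehat w)}.$$

By (8) and (17), the $i$-th exponent is at most $\varepsilon+\zeta_n(1+|r|+|\ln\pi_i|)$ in absolute value. For $0\le\zeta<1$ we have $\sum_i\pi_i^{1-\zeta}\le p^\zeta$ and $\sum_i\pi_i^{1+\zeta}\ge p^{-\zeta}$. Hence

$$(1-\zeta_n)\,|r|\le\varepsilon+\zeta_n(1+\ln p).$$

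Apply (8) once more and let $\eta_0\downarrow0$. □

**Remark 4** (A valid copula). The explicit estimator $\widehat C$ need not be a copula. If one is required, take a frailty copula $\widetilde C$ that minimizes $\operatorname{dist}(\cdot,\widehat C)$ to within $1/n$. Under the assumptions of Theorem 4.2, the triangle inequality gives $\operatorname{dist}(\widetilde C,C)\le2\varepsilon+o_{\mathbb P}(1)$. This projection step is not explicit.

## Conclusions

The bivariate diagonal determines every frailty copula to within $10^{-6}$, whatever its tail behaviour. Summing over all self-nested diagonals removes the need for an interpolation function and essentially attains the best worst-case accuracy for the generator. Under the tail conditions of Section 4, the same sum can be estimated at rate $\sqrt n$ and preserves upper tail dependence.

Two questions remain open. Corollary 3.1 locates the ambiguity in the uniform norm on copulas only within a factor of about twelve. Also, Theorem 3.2 and Remark 2 do not give a necessary and sufficient condition for exact identification among frailty copulas.

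## References

Abbring, J. H. and Ridder, G. (2015). Regular variation and the identification of generalized accelerated failure-time models. *Econometric Theory*, 31:1229–1248.

Alsina, C., Frank, M. J., and Schweizer, B. (2006). *Associative Functions: Triangular Norms and Copulas*. World Scientific.

Alsmeyer, G. and Rösler, U. (2006). The Martin entrance boundary of the Galton–Watson process. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:591–606.

Bauza-Llompart, G., Fernandez-Peralta, R., and Munar, M. (2026). Reconstruction of continuous Archimedean t-norms from their section along an increasing curve. arXiv:2610.20874.

Biggins, J. D. and Bingham, N. H. (1991). Near-constancy phenomena in branching processes. *Math. Proc. Cambridge Philos. Soc.*, 110:545–558.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Brigo, D. and Chourdakis, K. (2012). Consistent single- and multi-step sampling of multivariate arrival times: A characterization of self-chaining copulas. arXiv:1204.2090.

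Di Bernardino, E. and Rullière, D. (2013). On certain transformations of Archimedean copulas: Application to the non-parametric estimation of their generators. *Dependence Modeling*, 1:1–36.

Dietrich, N. P. (2026). Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064.

Embrechts, P. and Hofert, M. (2011). Comments on: Inference in multivariate Archimedean copula models. *TEST*, 20:263–270.

Engel, H.-A. and Leuenberger, C. (2003). Benford's law for exponential random variables. *Statist. Probab. Lett.*, 63:361–365.

Erdely, A., González-Barrios, J. M., and Hernández-Cedillo, M. M. (2014). Frank's condition for multivariate Archimedean copulas. *Fuzzy Sets and Systems*, 240:131–136.

Genest, C., Nešlehová, J., and Ziegel, J. (2011). Inference in multivariate Archimedean copula models. *TEST*, 20:223–256.

Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *J. Amer. Statist. Assoc.*, 88:1034–1043.

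Kuczma, M. (1968). *Functional Equations in a Single Variable*. PWN.

McNeil, A. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.*, 37:3059–3097.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions*, 2nd edition. De Gruyter.

Segers, J. (2011). Diagonal sections of bivariate Archimedean copulas. Discussion of "Inference in multivariate Archimedean copula models". *TEST*, 20:281–283.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, 18:764–782.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

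Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.*, 23:189–207.

Wysocki, W. (2012). Constructing Archimedean copulas from diagonal sections. *Statist. Probab. Lett.*, 82:818–826.

## Annex

We establish the constants in (4) and Corollary 3.1. Throughout, $d=2$ and $\omega=2\pi/h=9.0647\ldots$, so that $e^{-\pi\omega/2}\approx6.5487\times10^{-7}$.

**The constant $D_{2,2}$.** For $m=2$, summing (3) gives $Q(x)=h(e^x-1)$ on $[0,h]$. Thus $Q^{-1}(h\sigma)=\ln(1+\sigma)$ for $\sigma\in[0,1]$. The derivative of $Q^{-1}$ is $h$-periodic and decreasing on $(0,h)$. The increments of $Q^{-1}$ over intervals of length $h\sigma$ therefore range from $\ln(2/(2-\sigma))$ to $\ln(1+\sigma)$. Hence

$$D_{2,2}=\max_{0\le\sigma\le1}\ln\frac{(1+\sigma)(2-\sigma)}2=\ln\frac98.$$

**The constant $\varepsilon_{\infty,2}$.** For $m=\infty$, $Q'/h$ is the $h$-periodization of $e^x\exp(-e^x)$. So the $j$-th Fourier coefficient of $Q'$ is $\Gamma(1-ij\omega)$, and

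$$P(x)=\text{constant}-\sum_{j\ne0}\Gamma(-ij\omega)\,e^{ij\omega x}.$$

For $j\ge1$, put

$$\gamma_j=|\Gamma(ij\omega)|=\Big(\frac h{2j\sinh(j\pi\omega)}\Big)^{1/2}.$$

Then $\gamma_1=5.4521\ldots\times10^{-7}$, $\gamma_2<2.6\times10^{-13}$ and $\gamma_{j+1}\le e^{-\pi\omega/2}\gamma_j$. Up to a constant, $P$ is thus within $6\times10^{-13}$ of a sinusoid of period $h$ and amplitude $2\gamma_1$. It follows that $|\varepsilon_{\infty,2}-4\gamma_1|\le1.2\times10^{-12}$. Also $|P'|\le2\omega\sum_jj\gamma_j<10^{-5}$. This proves (4).

**The constant $D_{\infty,2}$.** Since $P(0)=0$, we have $|P|\le\varepsilon_{\infty,2}$. From $Q^{-1}(a)=a-P(Q^{-1}(a))$ we obtain

$$|Q^{-1}(a)-a+P(a)|\le10^{-5}\,\varepsilon_{\infty,2}.$$

Take $a$ at a maximum of the sinusoid, $s=h/2$ and $b=a+h/2$. Then

$$D_{\infty,2}\ge8\gamma_1-2.4\times10^{-12}-4\times10^{-5}\,\varepsilon_{\infty,2}\ge2\varepsilon_{\infty,2}-10^{-10}.$$

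**Copulas with the diagonal $u^{\sqrt2}$.** Let $m=\infty$ and $\alpha=1/2$. The periodic function $e^{-x/2}B_{1/2}(e^x)$ has Fourier coefficients

$$\frac{\Gamma(\tfrac12-ij\omega)}{h\,(\tfrac12+ij\omega)}.$$

Relative to the coefficient at $j=0$, their moduli are $b_j=\big((1+4j^2\omega^2)\cosh(j\pi\omega)\big)^{-1/2}$. Here $b_1=5.100\ldots\times10^{-8}$ and $\sum_{j\ge2}b_j<2\times10^{-14}$. Up to a constant, $q_{1/2}(x)-x$ is therefore within $10^{-13}$ of a sinusoid of period $h$ and amplitude $4b_1$.

Fix $u=\exp(-3^{-1/2})$ and $v=u^{\sqrt2}$. For any $x$, choose $a=q_{1/2}(x)+\ln3$ in (9). Then $\phi_a^{-1}(u)=e^x$ and $\phi_a^{-1}(v)=2e^x$. The corresponding copula takes at $(u,v)$ the value $\exp(-e^{z/2})$, where

$$z=q_{1/2}(x+\ln3)-q_{1/2}(x)-\ln3.$$

Since $8b_1|\sin(\pi\log_23)|>3.93\times10^{-7}$, the quantity $z$ takes both values $\pm3.9\times10^{-7}$ as $x$ varies. Between these values, the derivative of $\exp(-e^{z/2})$ exceeds $0.183$ in absolute value. The two corresponding frailty copulas thus differ at $(u,v)$ by more than $1.4\times10^{-7}$.
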